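# Lower Bounds for the Exact Decoupling of Lifted Vectorial Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** For problems with $k$ channels and $N$ labels per channel, the convex relaxation of Strekalovskiy, Chambolle, and Cremers has $O(N)$ unknowns per pixel but $N^k$ dual constraints. Its authors reduced these to $O(N)$ constraints for the $l^2$-coupled total variation and asked which other norms permit such a decoupling. We prove that it is impossible for the three regularizers they had to treat at full cost: the natural total variation $TV_J$, its Huber version, and the $l^2$-coupled Lipschitz constraint. Every exact reformulation by semialgebraic, or more generally tame, convex constraints of bounded dimension needs on the order of $N^k$ constraints per pixel, however many auxiliary variables it uses. For two or three channels the same holds for every Schatten norm except the Frobenius norm. For rotation invariant norms whose dual is tame, $C^2$, and strictly convex, we obtain a characterization. Linearly many constraints suffice if the norm depends only on the lengths of the channel gradients, and otherwise at least quadratically many are needed. The bounds concern exact reformulations, not approximate ones.

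**Key words.** convex relaxation, functional lifting, vectorial total variation, extended formulation, lower bound

**AMS subject classifications.** 68U10, 90C25, 52A20

## 1. Introduction

### 1.1. Lifted vectorial problems

Functional lifting turns a scalar problem with a nonconvex data term and a convex regularizer into a convex problem, at the price of sampling the range of the unknown [10, 15]. For $k$ channels with $N$ samples each, sampling the whole range takes $N^k$ labels. Sublabel-accurate methods [12] allow a smaller $N$ but still work in the full range. A second approach lifts each channel on its own, so that only $kN$ labels remain. It was developed for separable regularizers in [8] and extended to coupled ones by Strekalovskiy, Chambolle, and Cremers [19].

With a coupled regularizer, the number $N^k$ reappears in the dual constraints. The memory needed for separable data terms therefore depends on whether these constraints have a shorter description.

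### 1.2. Constraint decoupling

Let $\Omega$ be a finite set of pixels, and fix the image dimension $d\ge2$ and the number of channels $k\ge 2$. For the regularizer $\lambda\int\|\nabla u\|\,dx$, the relaxation of [19] has a dual vector $\phi_i^t(x)\in\mathbb R^d$ for each pixel $x$, channel $i$, and label $t\in[N]:=\{1,\dots,N\}$. With $\|\cdot\|_*$ the dual norm, the constraints are

$$
\big\|(\phi_1^{j_1}(x),\dots,\phi_k^{j_k}(x))\big\|_*\le\lambda\qquad\forall x\in\Omega,\ j\in[N]^k. \tag{1.1}
$$

If $\|q\|_*=\psi(|q_1|,\dots,|q_k|)$ with a monotone norm $\psi$, they are equivalent to the existence of $a:\Omega\to\mathbb R^k$ with

$$
|\phi_i^t(x)|\le a_i(x),\qquad \psi(a(x))\le\lambda\qquad\forall x,i,t. \tag{1.2}
$$

These are $kN+1$ constraints per pixel, and this is how $l^\kappa$-couplings are handled in [19].

Section 3.5 of that paper asks which norms can be decoupled. No reduction is found there for the total variation $TV_J$ of [7], which uses the spectral norm, for its Huber version, or for the coupled Lipschitz constraint. The difference matters in practice. With $16^3$ labels, [19, Table 4] reports 8314 MB for $TV_J$ against 181 MB for $TV_{l^2}$.

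Ruling out a decoupling means ruling out every choice of auxiliary variables. This is a question about lifts of convex sets [20, 9]; see [5] for a survey. Fawzi [4], Averkov [1], and Saunderson [17] showed that certain neighborly cones have no lift by small cones at all. Here (1.1) already consists of small constraints, and the issue is their number. Known quantitative bounds are logarithmic in an algebraic degree [6], or apply to polytopes of high sum-of-squares degree [13]. We know of no earlier lower bound for (1.1).

### 1.3. Contributions

We allow arbitrary auxiliary variables, which may be shared between pixels, and arbitrary tame convex constraints. Tame sets are defined in section 2.1 and include all semialgebraic sets. For exact reformulations of this kind we prove the following.

- A sign condition on the mixed curvature of the constraint at a single boundary point forces a lower bound of order $|\Omega|N^r$ on the number of constraints of bounded dimension. Here $r$ is the number of channels involved (Theorem 2.2).
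- For $TV_J$, Huber-$TV_J$, and the coupled Lipschitz constraint, with separable data terms, the least number of constraints of dimension at most $D$ is $\Theta(|\Omega|(N/D)^k)$ for $k(d+1)\le D\le N$. The direct formulations in [19] are thus optimal up to a factor depending only on $k$ and $d$. For $k\le3$ the result covers every Schatten norm except the Frobenius norm (Corollary 4.1).
- For these three regularizers, semidefinite blocks of unbounded order do not give linear memory either. They need at least $|\Omega|N^2/162$ matrix entries in total (section 4.2).
- Among rotation invariant norms whose dual is tame, $C^2$ away from the origin, and strictly convex, only those covered by (1.2) can be decoupled (Theorem 3.3).

The proofs borrow four ideas:

- the factorization of slacks [20, 9];
- the use of chains of faces to measure a constraint [17];
- the local expansion of a certificate at a generic point, as in Scheiderer's work [18];
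- the sequential sampling argument of Karger, Klein, and Tarjan [11].

## 2. Lower bound

### 2.1. Reformulations

Let $B\subset(\mathbb R^n)^k$ be closed and convex. For a field $\phi=(\phi_i^t(x))$ with values in $\mathbb R^n$ and a tuple $j\in[N]^k$, write $\phi^j(x)=(\phi_1^{j_1}(x),\dots,\phi_k^{j_k}(x))$. Set

$$
\mathcal K(B)=\{\phi \mid \phi^j(x)\in B\ \ \forall x\in\Omega,\ j\in[N]^k\}.
$$

We denote by $E_i\cong\mathbb R^n$ the subspace of $(\mathbb R^n)^k$ belonging to channel $i$, and by $\nabla_iF$ the component of $\nabla F$ in $E_i$.

A set or map is *tame* if it is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. This includes semialgebraic sets as well as exponential and power cones. We use three standard facts [2].

1. Sets defined from tame sets by first-order formulas are tame.
2. A tame family of nonempty sets has a tame selection.
3. A tame map on an open subset of a Euclidean space is $C^2$ on a dense open subset.

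A *reformulation* of $\mathcal K(B)$ is a representation

$$
\mathcal K(B)=\{\phi\mid \exists a\in\mathbb R^m:\ L_\nu(\phi,a)\in C_\nu,\ \nu=1,\dots,S\}, \tag{2.1}
$$

where $m$ is arbitrary, the maps $L_\nu$ are affine, and the sets $C_\nu\subset\mathbb R^{D_\nu}$ are closed, convex, and tame. We call $D_\nu$ the dimension of the $\nu$th constraint. A primal-dual solver that dualizes (2.1) stores $\sum_\nu D_\nu$ multipliers. A *decoupling* is a family of reformulations with $S=O(|\Omega|N)$ and bounded $D_\nu$.

The *height* $h_\nu$ of $C_\nu$ is the largest $h$ for which $C_\nu$ has a chain $\Phi_0\supsetneq\dots\supsetneq\Phi_h$ of nonempty faces. Always $h_\nu\le D_\nu$. A second-order cone of any dimension has height at most $2$, and the cone of positive semidefinite $s\times s$ matrices has height $s$.

Fixing some coordinates of $\phi$ in (2.1) gives a reformulation of the corresponding section, with the same sets $C_\nu$. Translating or scaling $\phi$ also leaves the $C_\nu$ unchanged. We use these operations freely.

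### 2.2. Concrete example: Two channels in the plane

For $TV_J$ the dual norm is the nuclear norm. Let $d=k=2$, and let $J$ be the rotation by $90^\circ$. Then

$$
\|(q_1,q_2)\|_*=\sqrt{|q_1|^2+|q_2|^2+2|\det(q_1,q_2)|}=\max_\pm|q_1\pm Jq_2| .
$$

So (1.1) bounds all distances between the planar point sets $\{\phi_1^t\}$ and $\{\pm J\phi_2^t\}$.

For points on a line, it would suffice to store the endpoints of the two sets. In the plane, consider $F(q)=|q_1-q_2|^2-1$ at a pair with $q_1-q_2=e_1$. Moving either point in direction $e_2$ leaves $F$ unchanged to first order, while the mixed second derivative of the two motions is $-2$. The room available to one point thus depends on the tangential position of the other. We show that this alone prevents a decoupling. In this example, Theorem 2.2 implies that bounding the $N^2$ distances between two sets of $N$ points takes at least $N^2/648$ second-order cones.

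### 2.3. The general case

**Definition 2.1.** Let $2\le r\le k$. The set $B$ *interlocks $r$ channels* if, near some $q\in\partial B$, it has the form $\{F\le0\}$ with a tame $C^2$ function $F$, and, after renumbering the channels, there are $w_i\in E_i$ with

$$
\nabla_iF(q)\ne0,\qquad \nabla F(q)\cdot w_i=0,\qquad H_{il}:=\nabla^2F(q)[w_i,w_l]<0 \tag{2.2}
$$

for all $1\le i,l\le r$ with $i\ne l$.

For $r=2$ it suffices that $H_{12}\neq0$, since $w_1$ can be reversed.

**Theorem 2.2.** *If $B$ interlocks $r$ channels, then every reformulation (2.1) satisfies*

$$
\sum_{\nu=1}^S h_\nu^{\,r}\ \ge\ \frac{|\Omega|\,N^r}{9^r\,r!}. \tag{2.3}
$$

The theorem follows from Lemmas 2.3–2.6 below. After fixing $\phi_i^t(x)=q_i$ for $i>r$, we may assume that $r=k$. Let $M$ be the hypersurface $\{F=0\}$ near $q$. A suitable linear projection serves as a chart for $M$.

#### 2.3.1. Smooth multipliers

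**Lemma 2.3.** *We may assume that for all $\nu,x,j$ and all $z\in M$ near $q$ there are affine functions $\ell_\nu^{x,j}(z;\cdot)$, nonnegative on $C_\nu$, whose coefficients are $C^2$ in $z$ and which satisfy*

$$
\nabla F(z)\cdot\big(z-\phi^j(x)\big)=\sum_{\nu=1}^S\ell_\nu^{x,j}\big(z;L_\nu(\phi,a)\big)\qquad\forall \phi,a. \tag{2.4}
$$

*Proof.* Replace $C_\nu$ by its smallest face containing $L_\nu(\phi,a)$ for all feasible $(\phi,a)$. This face is the intersection of $C_\nu$ with an affine subspace, so it is tame. Its height is at most $h_\nu$, and (2.1) still holds. Now $L=(L_\nu)_\nu$ maps any relative interior point of the feasible set into the relative interior of $C=\prod_\nu C_\nu$ [16, Theorem 18.2].

Under this condition, convex duality shows that every affine function which is nonnegative on $L^{-1}(C)$ equals $\ell\circ L$ for some affine $\ell$ which is nonnegative on $C$ [16, section 31]. By distributing its constant term, we can split $\ell$ into affine functions $\ell_\nu\ge0$ on the factors $C_\nu$. The left-hand side of (2.4) is nonnegative on $\mathcal K(B)$, because $\nabla F(z)$ is an outer normal of $B$. So suitable multipliers exist for each $z$.

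The conditions on the multipliers are first-order formulas in tame data. We can therefore select the multipliers as tame functions of $z$, and they are then $C^2$ on a dense open subset of $M$.

Finally, (2.2) persists at all $z\in M$ near $q$: project $w_i$, within $E_i$, onto the orthogonal complement of $\nabla_iF(z)$. Hence we may move $q$ into this dense open subset. ∎

#### 2.3.2. Test fields

Set $b_i=\nabla_iF(q)/|\nabla_iF(q)|^2$ and $\eta=\frac12\min_{i\ne l}|H_{il}|$. For small $\delta>0$ let

$$
q^\delta=q-\eta\delta^2b_1,\qquad\text{so that}\qquad F(q^\delta)=-\eta\delta^2+O(\delta^4).
$$

For $c\in\{1,2\}$ we have $F(q^\delta+c\delta w_i)=O(\delta^2)$, and the derivative of $F$ along $b_i$ is close to $1$. So there are vectors $v_{i,c}=c\delta w_i+O(\delta^2)$ in $E_i$ with

$$
z_{i,c}:=q^\delta+v_{i,c}\in M.
$$

Put $v_{i,0}=0$.

**Lemma 2.4.** *For small $\delta$, all points $q^\delta+\sum_iv_{i,c_i}$ with $c_i\in\{0,1,2\}$ lie in $B$.*

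*Proof.* Let $s$ be the number of nonzero $c_i$. For $s\le1$ the claim holds by construction. For $s\ge2$, Taylor expansion at $q^\delta$ gives

$$
\begin{aligned}
F\Big(q^\delta+\sum_iv_{i,c_i}\Big)
&=F(q^\delta)+\sum_{i:\,c_i\ne0}\big(F(z_{i,c_i})-F(q^\delta)\big)+\delta^2\sum_{i<l}c_ic_lH_{il}+o(\delta^2)\\
&\le (s-1)\eta\delta^2-s(s-1)\eta\delta^2+o(\delta^2).
\end{aligned}
$$

This is negative for small $\delta$. ∎

A *coloring* assigns a color $c_i^t(x)\in\{0,1,2\}$ to each pixel $x$, channel $i$, and label $t$. By Lemma 2.4, the field

$$
\phi_i^t(x)=q_i^\delta+v_{i,c_i^t(x)}
$$

belongs to $\mathcal K(B)$. For each coloring choose a feasible $a$, and set

$$
\xi_\nu=L_\nu(\phi,a)\in C_\nu,\qquad f_\nu^{x,j}(z)=\ell_\nu^{x,j}(z;\xi_\nu)\ge0 .
$$

Call $(x,j)$ *central* if all $k$ labels $j_i$ have color $0$ at $x$. In that case $\phi^j(x)=q^\delta$, and (2.4) gives

$$
\sum_\nu f_\nu^{x,j}(q)=\eta\delta^2. \tag{2.5}
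$$

If instead $j_i$ has color $c\ne0$ and the other labels have color $0$, then $\phi^j(x)=z_{i,c}$. The nonnegative terms in (2.4) then sum to zero at $z=z_{i,c}$, so

$$
f_\nu^{x,j}(z_{i,c})=0\qquad\forall\nu. \tag{2.6}
$$

#### 2.3.3. Nearby zeros

We say that constraint $\nu$ *serves* a central pair $(x,j)$ if for every channel $i$ there is $c\in\{1,2\}$ with $f_\nu^{x,j}(z_{i,c})>0$.

**Lemma 2.5.** *If $\delta$ is small enough, then for every coloring each central pair is served by some constraint.*

*Proof.* We work in a fixed closed ball of the chart, centered at $q$. All functions $f=f_\nu^{x,j}$ lie in the finite-dimensional space of $C^2$ functions spanned by the coefficients of the multipliers. This space does not depend on $\delta$ or on the coloring. The functions $f$ are nonnegative, so (2.4) bounds them uniformly. Hence their second derivatives are uniformly bounded and equicontinuous, and the error terms below are uniform.

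Suppose that $f(z_{i,1})=f(z_{i,2})=0$. Since $f\ge0$, its gradient also vanishes at both points. In the chart we have $z_{i,c}=q+c\delta w+O(\delta^2)$, where $w$ is the image of $w_i$. With $A=\nabla^2f(q)$,

$$
0=\nabla f(z_{i,2})-\nabla f(z_{i,1})=\delta Aw+o(\delta),
$$

so $Aw=o(1)$. Expanding at $z_{i,1}$ now yields

$$
f(q)=\tfrac12\delta^2\,w\cdot Aw+o(\delta^2)=o(\delta^2).
$$

On the other hand, (2.5) provides for each central pair a $\nu$ with $f_\nu^{x,j}(q)\ge\eta\delta^2/S$. For small $\delta$ there is thus no $i$ for which this function vanishes at both $z_{i,1}$ and $z_{i,2}$. ∎

#### 2.3.4. Counting

Fix such a $\delta$, and choose all colors independently and uniformly at random.

**Lemma 2.6.** *The expected number of central pairs served by constraint $\nu$ is at most $3^kk!\,h_\nu^k$.*

*Proof.* Fix a channel $i$ and condition on the colors in all other channels. For $(x,t)\in\Omega\times[N]$, let $\Lambda(x,t)$ be the set of tuples $j$ with $j_i=t$ whose other labels have color $0$ at $x$. For $c\in\{1,2\}$ define

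$$
\Phi_c(x,t)=\{\xi\in C_\nu\mid \ell_\nu^{x,j}(z_{i,c};\xi)=0\ \ \forall j\in\Lambda(x,t)\}.
$$

This is a face of $C_\nu$, possibly empty, and it does not depend on the colors in channel $i$. By (2.6), it contains $\xi_\nu$ whenever $c_i^t(x)=c$.

We scan the pairs $(x,t)$ in a fixed order and maintain a face $\Phi$, initially $C_\nu$. At each pair we do the following.

1. *Mark* $(x,t)$ if $\Phi\not\subset\Phi_1(x,t)\cap\Phi_2(x,t)$.
2. Reveal $c=c_i^t(x)$. If $c\neq0$, replace $\Phi$ by $\Phi\cap\Phi_c(x,t)$.

For every coloring, $\Phi$ contains $\xi_\nu$ throughout the scan. It is therefore never empty and shrinks at most $h_\nu$ times. At a marked pair it shrinks with conditional probability at least $1/3$. In particular, no pair is marked after $h_\nu$ shrinkings, since some coloring would then produce one more.

Let $T_i$ be the number of marked pairs. Then $T_i=G_1+\dots+G_{h_\nu}$, where $G_s$ counts the marks made while $\Phi$ has shrunk exactly $s-1$ times. Each $G_s$ is stochastically dominated by a geometric variable $G\ge1$ with success probability $1/3$, and

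$$
\mathbb E\,G^k\le\mathbb E\,[G(G+1)\cdots(G+k-1)]=3^kk! .
$$

Minkowski's inequality gives $\mathbb E\,T_i^k\le3^kk!\,h_\nu^k$.

Now suppose that $\nu$ serves $(x,j)$. Then $\xi_\nu\notin\Phi_1(x,j_i)\cap\Phi_2(x,j_i)$, while $\xi_\nu\in\Phi$. So $(x,j_i)$ is marked in the scan of channel $i$, and this holds for every $i$. Hence $\nu$ serves at most $T_1\cdots T_k$ pairs, and Hölder's inequality completes the proof. ∎

*Proof of Theorem 2.2.* The expected number of central pairs is $|\Omega|(N/3)^k$. By Lemmas 2.5 and 2.6 it is at most $3^kk!\sum_\nu h_\nu^k$. ∎

## 3. Special cases

### 3.1. The total variation $TV_J$ and other Schatten norms

Consider the regularizer given by the Schatten $\kappa$-norm of $\nabla u$, that is, the $l^\kappa$-norm of its singular values; see [3] for such models. The case $\kappa=\infty$ is $TV_J$, and $\kappa=2$ is $TV_{l^2}$. The set $B$ in (1.1) is a ball of the Schatten $\zeta$-norm, where $1/\kappa+1/\zeta=1$.

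**Proposition 3.1.** *Every reformulation of (1.1) satisfies (2.3) with $r=k$ if $2<\kappa\le\infty$, and with $r=\min(k,3)$ if $1<\kappa<2$.*

*Proof.* Setting all but two spatial coordinates to zero reduces the claim to $d=2$. After scaling, $B$ is given by

$$
F(q)=\operatorname{tr}\,(qq^T)^{\zeta/2}-2\le0 .
$$

This function is tame, and smooth near any $q$ with $qq^T=I$. At such a point $\nabla_iF=\zeta q_i$, so $w_i=\sigma_iJq_i$ is tangent for either sign $\sigma_i=\pm1$.

The matrix $qq^T=\sum_iq_iq_i^T$ has no mixed derivatives between channels, and its derivative along $w_i$ is $X_i=q_iw_i^T+w_iq_i^T$. The Hessian of $Y\mapsto\operatorname{tr}Y^{\zeta/2}$ at $I$ is $\frac\zeta2(\frac\zeta2-1)$ times the trace inner product. If $\theta_{il}$ is the angle between $q_i$ and $q_l$, we obtain

$$
H_{il}=\frac{\zeta(\zeta-2)}4\operatorname{tr}(X_iX_l)=\frac{\zeta(\zeta-2)}2\,\sigma_i\sigma_l\,|q_i|^2|q_l|^2\cos2\theta_{il}.
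$$

The following choices satisfy $qq^T=I$ and make the required $H_{il}$ negative.

- For $1\le\zeta<2$, take $q_1=e_1$ with $\sigma_1=-1$, and $q_i=e_2/\sqrt{k-1}$ with $\sigma_i=1$ for $i\ge2$.
- For $2<\zeta<\infty$ and $k=2$, take $q_i=e_i$ and $\sigma_i=1$.
- For $2<\zeta<\infty$ and $k\ge3$, take $q_1,q_2,q_3$ of length $\sqrt{2/3}$ at mutual angles of $120^\circ$, with $\sigma_i=1$. Set the other columns to zero.

In each case Theorem 2.2 applies. ∎

The case $\kappa=1$ needs different test fields and is treated in Appendix A.

### 3.2. Huber-$TV_J$ and the Lipschitz constraint with $l^2$-coupling

These constraints also involve the label component of the dual field, so $n=d+1$. We assume a separable data term, which can be absorbed into this component by a translation. Calling the result $y_i$, the constraints (3.45)–(3.46) and (3.49) of [19] correspond to

$$
B_{\mathrm{Hub}}=\Big\{(q,y)\ \Big|\ \sum_iy_i\ge\frac{\varepsilon}{2\lambda}\|q\|_*^2,\ \|q\|_*\le\lambda\Big\},\qquad
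B_{\mathrm{Lip}}=\Big\{(q,y)\ \Big|\ \sum_iy_i\ge\lambda|q|\Big\}.
$$

Here $\|\cdot\|_*$ is the nuclear norm and $|\cdot|$ is the Frobenius norm.

**Proposition 3.2.** *Every reformulation of $\mathcal K(B_{\mathrm{Hub}})$ or $\mathcal K(B_{\mathrm{Lip}})$ satisfies (2.3) with $r=k$.*

*Proof.* In the Huber case, fixing all $y$-components to $\varepsilon\lambda$ leaves exactly the constraints of $TV_J$.

In the Lipschitz case, let $F=\lambda|q|-\sum_iy_i$, and consider the point with $q_i=e_1/\sqrt k$ and $y_i=\lambda/k$. There $\nabla_iF=(\lambda e_1/\sqrt k,-1)$, so $w_i=(e_1,\lambda/\sqrt k)$ is tangent. The Hessian of $F$ in $q$ is $\lambda(\mathrm{Id}-q\otimes q)$. Hence $H_{il}=-\lambda/k<0$ for all $i\neq l$. ∎

### 3.3. General rotation invariant norms

A norm on $\mathbb R^{d\times k}$ is *rotation invariant* if $\|Rp\|=\|p\|$ for all $R\in SO(d)$. This means that the regularizer does not depend on the orientation of the image. The dual norm is then rotation invariant as well.

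**Theorem 3.3.** *Let $\|\cdot\|$ be rotation invariant. Assume that $\|\cdot\|_*$ is tame, is $C^2$ away from the origin, and has a strictly convex unit ball. Then exactly one of the following holds.*

(a) *$\|q\|_*=\psi(|q_1|,\dots,|q_k|)$ for a monotone norm $\psi$, and (1.2) is a decoupling.*

(b) *For all $\Omega$ and $N$, every reformulation of (1.1) satisfies $\sum_\nu h_\nu^2\ge|\Omega|N^2/162$.*

The two cases exclude each other for large $N$. Let $F=\|\cdot\|_*-1$ and $B=\{F\le0\}$. If $B$ interlocks two channels, then (b) holds by Theorem 2.2. We assume from now on that it does not, and prove (a).

By homogeneity, the assumption means the following. If $z\ne0$, $i\neq l$, and both $\nabla_iF(z)$ and $\nabla_lF(z)$ are nonzero, then

$$
\nabla^2F(z)[w_i,w_l]=0\qquad\text{for all } w_i\in E_i,\ w_l\in E_l \text{ orthogonal to }\nabla F(z). \tag{3.1}
$$

This is a relative of Leontief's separability condition [14]. Moreover, strict convexity gives $\nabla F(z)\cdot(z'-z)<0$ for distinct $z,z'\in\partial B$. Hence

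$$
z,z'\in\partial B,\quad 0\ne z'-z\in E_i\qquad\Longrightarrow\qquad\nabla_iF(z)\ne0. \tag{3.2}
$$

**Lemma 3.4.** *Let $z\in\partial B$ and $i\ne l$. Let $\alpha:[0,1]\to E_i$ and $\beta:[0,1]\to E_l$ be injective $C^1$ curves starting at $0$, such that $z+\alpha(s)$ and $z+\beta(t)$ stay in $\partial B$. Then $z+\alpha(s)+\beta(t)\in\partial B$ for all $s,t$.*

*Proof.* Set $G(s,t)=F(z+\alpha(s)+\beta(t))$, so that $G(s,0)=G(0,t)=0$. For $0<\tau\le1$, we claim that $G$ vanishes on $[0,\tau]^2$ if and only if $\nabla_iF$ and $\nabla_lF$ exist and are nonzero at all the corresponding points. The forward implication is (3.2).

For the converse, subtract from $\dot\alpha$ and $\dot\beta$ their components along $\nabla_iF$ and $\nabla_lF$. These components have lengths $O(|G_s|)$ and $O(|G_t|)$, and (3.1) applies to the remainders. So for some constant $C>0$,

$$
|G_{st}|=|\nabla^2F[\dot\alpha,\dot\beta]|\le C(|G_s|+|G_t|)\qquad\text{on }[0,\tau]^2 .
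$$

Let $\mu$ be the maximum of $e^{-4C(s+t)}(|G_s|+|G_t|)$ on this square. Integrating from $G_s(s,0)=0$ and $G_t(0,t)=0$ gives $\mu\le\mu/2$. Thus $\mu=0$ and $G=0$, which proves the claim.

The first property in the claim is closed in $\tau$ and the second is open. The second holds for small $\tau$, by (3.2) at $z$. Hence both hold for $\tau=1$. ∎

*Proof of Theorem 3.3.* Call $z\in\partial B$ *regular* if $\nabla_iF(z)\ne0$ for all $i$. Regular points are dense in $\partial B$. Indeed, if $\nabla_iF$ vanished on an open piece of $\partial B$, then $E_i$ would be tangent to that piece everywhere, and the piece would contain a segment.

For regular $z$, let $K_i(z)\subset\mathbb R^d$ be the slice of $B$ obtained by varying only channel $i$. It meets the interior of $B$, so it is a convex body with a $C^2$ boundary. This boundary is connected because $d\ge2$.

Let $z'$ arise from $z$ by replacing $z_l$ with another point of $\partial K_l(z)$. By Lemma 3.4 and (3.2), the point $z'$ is regular and $\partial K_i(z)\subset\partial K_i(z')$ for all $i$. Exchanging $z$ and $z'$ gives equality. Changing one channel at a time, we find that $\prod_i\partial K_i(z)$ consists of regular boundary points, all with the same slices $K_i$.

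For $y$ in this product and every skew-symmetric matrix $A$, rotation invariance gives

$$
\sum_l\nabla_lF(y)\cdot Ay_l=0 .
$$

Fix $i$. For $l\ne i$ choose $y_l\in\partial K_l$ farthest from the origin. Then the normal $\nabla_lF(y)$ is parallel to $y_l$, and the $l$th term vanishes. Therefore $\nabla_iF(y)\cdot Ay_i=0$ for all $A$ and all $y_i\in\partial K_i$. So every $y_i\in\partial K_i$ is a multiple of the normal at $y_i$. It follows that $|y_i|$ is constant on $\partial K_i$, and $K_i$ is a ball centered at the origin.

Thus the columns of a regular point can be rotated independently without leaving $\partial B$. By density and homogeneity, $\|q\|_*=\psi(|q_1|,\dots,|q_k|)$ with $\psi(a)=\|(a_1e_1,\dots,a_ke_1)\|_*$. The norm $\psi$ is even in each variable and hence monotone. ∎

## 4. Memory requirements

### 4.1. Constraints of bounded dimension

**Corollary 4.1.** *Let $k(d+1)\le D\le N$. Consider the constraints of one of the following regularizers:*

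- *$TV_J$;*
- *Huber-$TV_J$ or the $l^2$-coupled Lipschitz constraint, with a separable data term;*
- *the Schatten $\kappa$-norm with $\kappa=1$ or $\kappa>2$;*
- *the Schatten $\kappa$-norm with $1<\kappa<2$, provided that $k\le3$.*

*The least number of constraints in a reformulation with all $D_\nu\le D$ is $\Theta(|\Omega|(N/D)^k)$, with constants depending only on $k$ and $d$.*

*Proof.* The lower bound follows from Propositions 3.1, 3.2, and A.1, since $h_\nu\le D$.

For the upper bound, let $s=\lfloor D/(k(d+1))\rfloor$ and split $[N]$ into $\lceil N/s\rceil$ groups of at most $s$ labels. For each pixel and each choice of one group per channel, merge the corresponding constraints into one. This gives $|\Omega|\lceil N/s\rceil^k$ tame convex constraints of dimension at most $D$. ∎

**Table 1.** *Constraints per pixel in exact reformulations, for fixed $k$, $d$, and $D\ge k(d+1)$, and separable data terms.*

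| Regularizer | Scheme of [19] | Lower bound proved here |
|---|---|---|
| $TV_{l^\kappa}$, Huber-$TV_{l^2}$ | $O(N)$ | – |
| $TV_J$, Huber-$TV_J$, Lipschitz$_{l^2}$ | $O(N^k)$ | $cN^k$ |
| Schatten, $\kappa=1$ or $\kappa>2$ | $O(N^k)$ | $cN^k$ |
| Schatten, $1<\kappa<2$ | $O(N^k)$ | $cN^{\min(k,3)}$ |
| Norms in Theorem 3.3(b) | $O(N^k)$ | $cN^2$ |

The constants $c>0$ are small and have not been optimized. The table describes growth in $N$ and gives no useful estimate for a small fixed $N$.

### 4.2. Constraints of large dimension

Since (2.3) is stated in terms of heights, it also covers large cones. For $TV_J$, Huber-$TV_J$, and the Lipschitz constraint, a reformulation by second-order cones of arbitrary dimensions needs at least $|\Omega|N^k/(18^kk!)$ cones.

A set that interlocks $k$ channels also interlocks any smaller number $r\ge2$. For the same three regularizers, a reformulation by linear matrix inequalities of arbitrary orders $s_\nu$ therefore satisfies

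$$
\sum_\nu s_\nu^2\ge\frac{|\Omega|N^2}{162},\qquad\text{and, if }k\ge3,\qquad \sum_\nu s_\nu^3\ge\frac{|\Omega|N^3}{4374}.
$$

The first sum counts the matrix entries. The second is the order of the work needed to project onto all blocks by standard dense eigendecompositions.

### 4.3. Scope of the bounds

Exactness is essential. Let $B$ be a norm ball and $0<\epsilon<1$. Choose a polytope $B'=\{q\mid p^\mu\cdot q\le1,\ 1\le\mu\le s\}$ with $(1-\epsilon)B\subset B'\subset B$. The number $s$ does not depend on $N$, and $\mathcal K(B')$ is described by the $s(kN+1)|\Omega|$ inequalities

$$
p_i^\mu\cdot\phi_i^t(x)\le a_i^\mu(x),\qquad\sum_ia_i^\mu(x)\le1 .
$$

This changes the relaxed regularizer by a factor between $1-\epsilon$ and $1$. So every norm has approximate decouplings, and polyhedral norms have exact ones.

The bounds also do not restrict methods that project onto the whole constraint set by an inner iteration. Such methods trade memory for run time, as in [19, section 4.2].

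## 5. Conclusion

For $TV_J$, Huber-$TV_J$, and the coupled Lipschitz constraint, the $N^k$ constraints per pixel of the channelwise relaxation are necessary, up to a constant factor, in every exact tame reformulation of bounded dimension. The obstruction is mixed curvature between channels at a single boundary point. Among the smooth rotation invariant norms of Theorem 3.3, it is absent precisely when the norm depends only on the lengths of the channel gradients.

We have not determined the exponent for Schatten norms with $1<\kappa<2$ and $k\ge4$, nor the optimal cost of an approximate decoupling as a function of its accuracy.

## Appendix A. The nuclear norm regularizer

For $\kappa=1$, the set $B$ is a ball of the spectral norm. We replace the sign condition (2.2) by a separation of scales, and faces by linear spans.

**Proposition A.1.** *If $B$ is the unit ball of the spectral norm, then every reformulation of $\mathcal K(B)$ satisfies*

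$$
\sum_\nu(D_\nu+1)^k\ge\frac{|\Omega|N^k}{4^kk!}.
$$

*Proof.* We may assume that $d=2$. Let $P=\{e\gamma^T\mid e\in\mathbb R^2,\ \gamma\in\mathbb R^k,\ |e|=|\gamma|=1\}$, which is a tame smooth manifold. For $p\in P$, the function $1-p\cdot\phi^j(x)$ is nonnegative on $\mathcal K(B)$. As in Lemma 2.3, we write it as $\sum_\nu\ell_\nu^{x,j}(p;L_\nu(\phi,a))$. The multipliers are nonnegative on $C_\nu$, and they are $C^2$ near some $q=e\gamma^T\in P$ with all $\gamma_i\ne0$. For feasible $(\phi,a)$, denote the terms of this sum by $f_\nu^{x,j}(p)$.

*Test normals.* Let $F$ be the spectral norm minus one. It is smooth near $q$, its gradient lies in $P$, and $\nabla F(q)=q$. For small $\delta_i>0$ there is $v_i=\delta_iJe/\gamma_i+O(\delta_i^2)$ in $E_i$ with $q+v_i\in\partial B$. The leading singular vectors of $q+v_i$ are $e+\delta_iJe+O(\delta_i^2)$ and $\gamma+O(\delta_i^2)$. Hence

$$
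p^{(i)}:=\nabla F(q+v_i)=q+\delta_iu+O(\delta_i^2),\qquad u=Je\,\gamma^T,
$$

where the unit vector $u$ does not depend on $i$.

Suppose that $\phi^j(x)=q$. Then $\sum_\nu f_\nu^{x,j}(p)=|p-q|^2/2$ on $P$, so every term vanishes at $q$ together with its gradient. By the uniformity argument of Lemma 2.5,

$$
f_\nu^{x,j}(p^{(i)})=\delta_i^2(\alpha_\nu+o(1)),\qquad\sum_\nu\alpha_\nu=\tfrac12,
$$

with $\alpha_\nu$ independent of $i$. Consequently, if all $\delta_i$ are below a threshold depending only on the reformulation, some $\nu$ satisfies

$$
f_\nu^{x,j}(p^{(i)})\ge\frac{\delta_i^2}{4S}\qquad\forall i. \tag{A.1}
$$

*Test fields.* Once $\delta_i$ is fixed, the affine functions $\ell_\nu^{x,j}(p^{(i)};\cdot)$ form a finite family for each $\nu$. So there is $A_i\ge1$ such that any member lying in the span of a subfamily is a combination of that subfamily with absolute coefficient sum at most $A_i$. Since $\nabla_iF(q+v_i)\neq0$, we can choose $v_i'\in E_i$ with

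$$
q+v_i'\in\operatorname{int}B,\qquad |v_i'-v_i|<\frac{\delta_i^2}{4SA_i}.
$$

We make these choices in the order $i=1,\dots,k$. Each $\delta_i$ is taken so small that $k|v_i'|<\operatorname{dist}(q+v_l',\partial B)$ for all $l<i$. Then $q+\sum_{i\in I}v_i'\in B$ for every set $I$ of channels, as one sees by considering the least element of $I$.

Now choose colors $c_i^t(x)\in\{0,1\}$ independently and uniformly, and set $\phi_i^t(x)=q_i+c_i^t(x)v_i'$. This field lies in $\mathcal K(B)$, and we choose a feasible $a$ for it. Each central pair satisfies (A.1) for some $\nu$. If instead $(x,j)$ has color $1$ in channel $i$ and color $0$ elsewhere, then

$$
0\le f_\nu^{x,j}(p^{(i)})\le p^{(i)}\cdot(v_i-v_i')<\frac{\delta_i^2}{4SA_i}\qquad\forall\nu. \tag{A.2}
$$

*Counting.* Fix $\nu$ and $i$, and condition on the colors in the other channels. Let $W(x,t)$ be the span of the functions $\ell_\nu^{x,j}(p^{(i)};\cdot)$ with $j\in\Lambda(x,t)$. Scan the pairs $(x,t)$ as in Lemma 2.6, maintaining a subspace $W$ that is initially zero. Mark $(x,t)$ if $W(x,t)\not\subset W$, and add $W(x,t)$ to $W$ if its color is $1$.

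At a marked pair, $\dim W$ grows with probability $1/2$, and it never exceeds $D_\nu+1$. The number $T_i$ of marks therefore satisfies $\mathbb E\,T_i^k\le2^kk!\,(D_\nu+1)^k$.

Let $(x,j)$ be central. If $(x,j_i)$ is unmarked, then $\ell_\nu^{x,j}(p^{(i)};\cdot)$ lies in the span of functions to which (A.2) applies. By the choice of $A_i$, (A.1) then fails. So constraint $\nu$ satisfies (A.1) for at most $T_1\cdots T_k$ central pairs. The expected number of central pairs is $|\Omega|(N/2)^k$, and Hölder's inequality gives the claim. ∎
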